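\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathcal N}
\newcommand{\Top}{\mathsf{top}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\algtri}{\textsc{TwoSides}}
\newcommand{\alglift}{\textsc{LiftAndHalve}}

\begin{document}

\title{Herding along Chains: Social Learning of Ranking and the Girth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Herding along Chains}
\institute{}
\maketitle

\begin{abstract}
Haddadan and Gao showed that the best of $n$ items can be placed in a list of
size $O(\log n)$, with probability $1-1/n$, even though the agents who compare
any given pair end up herding. Their agents look only at their own pair, and
they ask what happens when agents use transitivity. We study agents of
\emph{depth} $r$, who follow a chain of at most $r$ settled comparisons whenever
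one joins their two items. A planner chooses pairs adaptively and runs each
until it is settled. Depth one is the original model.

The logarithmic guarantee survives at depth two, which is triadic reasoning, and
at no greater depth. Fix $r$ and a common signal accuracy, and let
$\ell=\lceil r/2\rceil$. Every planner needs a list of size
$\Omega(\log^\ell n)$, however many agents it uses. For $r\le 6$ and $r=9,10$ we
match this bound up to powers of $\log\log n$, with $O(n\log n)$ agents in
expectation. For every fixed $r\ge3$, the optimal size is
$(\log n)^{\ell+o(1)}$ if and only if the Erd\H{o}s girth conjecture for $\ell$
holds up to $o(1)$ in the exponent. At unbounded depth the list must have
polynomial size, and linear size if the accuracy is at most $0.63$.
\end{abstract}

\section{Introduction}

An agent who sees enough agreement among her predecessors does better by copying
them than by trusting her own noisy signal. Her action then carries no
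information, and the same is true of everyone after her. This is the herding
phenomenon of sequential social learning~\cite{Ban,BHW}.

Haddadan and Gao~\cite{HG} brought herding to the study of rankings. The hidden
state is an order on $n$ items, and each agent compares two of them. Every pair
soon settles on a verdict, which is wrong with constant probability and is never
revised. They show that the top of the order can still be retrieved. A planner
who chooses the pairs can use $O(n\log n)$ agents to produce a list of size
$m=O(\log n)$ that contains the best $m/3$ items with probability $1-1/n$. They
also show that size $\Omega(\log n)$ is necessary.

Their algorithm relies on herding being local: each new pair starts a new,
independent cascade. But an agent who finds that the crowd prefers $x$ to $z$,
and $z$ to $y$, has a reason to prefer $x$ to $y$. In fact, a single chain of
independent verdicts, of any length, outweighs one private signal
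(Lemma~\ref{lem:chain}). Herding can thus spread to pairs that nobody has
examined. The concluding section of~\cite{HG} proposes the study of agents who
use triadic transitivity, and we consider chains of every length.

\begin{quote}
\em How far can agents follow chains of earlier verdicts before a logarithmic
list no longer suffices, and what is the right list size after that?
\end{quote}

\medskip\noindent\textbf{Related Work.}
The closest work is~\cite{HG}, from which we take the cascade on a single pair,
the retrieval objective, and the plan of eliminating items in stages. Since a
settled pair always gives the same answer, that work is related to sorting and
selection with persistent errors~\cite{BM,GLLP17,GLLP19,AGS}, where ranks can be
recovered to within $O(\log n)$. With independent repetitions, the best item can
be found exactly with high probability~\cite{FRPU}. In all of these models, a
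pair that has not been queried gives an independent answer. In ours, each answer
can destroy the information available on other pairs. We are not aware of
earlier list-size bounds for such a model.

Our lower bound uses Pajor's form of the Sauer--Shelah lemma~\cite{Paj}. Kozma
and Moran~\cite{KM} used it to bound the number of orientations of a graph that
avoid a digraph by the number of subgraphs that avoid the underlying graph; see
also~\cite{BJS}. Alon, Hanneke, Holzman and Moran~\cite{AHHM} count shattered
sets for classes of partial functions. Lemma~\ref{lem:leaves} is the
decision-tree version of these arguments. We combine it with a standard change
of measure, as in~\cite{KCG}, and with the enumeration of graphs without an even
cycle by Morris and Saxton~\cite{MS}. Our algorithm uses the known fact that
girth is preserved when vertices are blown up and edges are replaced by
matchings; compare~\cite[Section~2.3]{MS}. The main work in its analysis is to
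let almost all stages reuse the same few edges.

\medskip\noindent\textbf{Summary of Contributions.}
An agent of depth $r$ follows a chain of at most $r$ verdicts between her two
items if there is one, and otherwise acts as in~\cite{HG}. She is boundedly
rational: she acts on one chain and does not weigh it against others. The
planner runs each chosen pair until it settles. Fix a signal accuracy
$p\in(1/2,1)$, common to all pairs. Let $m_r(n)$ be the least list size with
which a planner can retrieve the best item with probability $1-1/n$, and let
$\ell=\lceil r/2\rceil$.

\begin{enumerate}
\item \emph{Triadic agents.} At depth two, $O(n\log n)$ agents in expectation
give a list of size $O(k+\log n)$ containing the best $k$ items with probability
$1-1/n$ (Theorem~\ref{thm:triadic}). This holds under the more general
assumptions of~\cite{HG}: a constant bias and strong stochastic transitivity.

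\item \emph{Lower bounds.} For every fixed $r$, $m_r(n)=\Omega(\log^\ell n)$. In
particular, depth three already requires $\Omega(\log^2 n)$. At unbounded depth,
$m_\infty(n)=n^{\Omega(1)}$, and $m_\infty(n)=\Omega(n)$ if $p\le0.63$
(Theorem~\ref{thm:lower} and its corollaries).

\item \emph{Matching algorithms.} For $r\in\{3,4,5,6,9,10\}$,
\[
\Omega(\log^\ell n)\ \le\ m_r(n)\ \le\
O\big(\log^\ell n\,(\log\log n)^{2\ell+2}\big),
\]
and the upper bound uses $O(n\log n)$ agents in expectation
(Theorem~\ref{thm:lift}).

\item \emph{Equivalence with the girth problem.} For every fixed $r\ge3$,
$m_r(n)=(\log n)^{\ell+o(1)}$ if and only if there are graphs with minimum
degree at least $d$, girth greater than $2\ell$, and $d^{\ell+o(1)}$ vertices
(Corollary~\ref{cor:girth}).
\end{enumerate}

\section{The Model of Social Learning and Herding along Chains}

A set $\N$ of $n$ items has a hidden linear order $\succ$. The best item has
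rank one, and $\Top(t)$ is the set of items of rank at most $t$. We write
$L=\ln n$. Asymptotic statements are for $n\to\infty$, with the depth and the
noise parameters fixed.

\medskip\noindent\textbf{Private Signals.}
An agent who compares $x$ and $y$ receives an independent signal, which favors
$x$ with probability $p_{xy}=1-p_{yx}$. Unless we say otherwise, the accuracy is
\emph{constant}: $p_{xy}=p\in(1/2,1)$ whenever $x\succ y$, and the planner knows
$p$. We put $q=1-p$. This is a special case of the assumptions of~\cite{HG},
which are that for some $\gamma>0$ and all $x\succ y$,
\begin{equation}\label{eq:sst}
p_{xy}\ge \tfrac12+\gamma
\qquad\text{and}\qquad
p_{xz}\ge p_{yz}\ \text{ for all } z\notin\{x,y\}.
\end{equation}
Our lower bounds therefore apply under~\eqref{eq:sst} as well.

\medskip\noindent\textbf{Cascades.}
As shown in~\cite{HG}, agents who see only the history of their own pair report
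their signals until one direction leads by two. All later agents copy the
leader. The pair is then \emph{settled}, and the leading direction is its
\emph{verdict}.

Group the signals on a pair into consecutive couples. The verdict is the common
value of the first concordant couple, so a cascade uses at most four agents in
expectation. The verdict favors $x$ with probability
$p^*_{xy}=p_{xy}^2/(p_{xy}^2+p_{yx}^2)$, and these numbers
inherit~\eqref{eq:sst}. Under constant accuracy, the verdict is correct with
probability
\[
p_*=\frac{p^2}{p^2+q^2},\qquad\text{and we put } q_*=1-p_*.
\]
In this case the two kinds of discordant couple have probability $pq$ each,
whatever the hidden order. Hence the sequence of discordant couples is
independent of the verdict, and its law does not depend on the order.

\medskip\noindent\textbf{Agent Actions.}
A \emph{chain of length $k$} is a sequence of distinct items $x_0,\dots,x_k$ in
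which each pair $\{x_{i-1},x_i\}$ is settled in favor of $x_{i-1}$. The next
lemma, proved in the appendix, motivates our model. No later proof depends on
it.

\begin{lemma}\label{lem:chain}
Let the order be uniformly random, and fix distinct items $x_0,\dots,x_k$ with
$k\ge1$. Run independent cascades on the pairs $\{x_{i-1},x_i\}$. Given that
$x_0,\dots,x_k$ is a chain, the odds of $x_0\succ x_k$ are greater than $p/q$.
\end{lemma}

So an agent who takes one chain at face value follows it, whatever her signal.
Let $r\in\{1,2,\dots,\infty\}$. A \emph{query} at depth $r$ presents an
unsettled pair $\{x,y\}$ to successive agents until it is settled. There are two
cases.
\begin{itemize}
\item If a chain of length at most $r$ runs from $x$ to $y$ or from $y$ to $x$,
the agents follow such a chain and ignore their signals. When both directions
are available, they may choose by any rule that depends only on the public
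history, such as taking the shortest or the oldest chain.
\item Otherwise the query is \emph{fresh}, and an ordinary cascade settles the
pair.
\end{itemize}
At depth one every query is fresh, and we recover the comparison procedure
of~\cite{HG}. At depth two the agents close triads.

A \emph{planner} sees all actions and chooses queries adaptively, possibly at
random. It stops almost surely and outputs a list of items. Its guarantees must
hold for every hidden order. The \emph{query graph} $G$ is the undirected graph
of the pairs queried so far.

\section{Top-$k$ Inference Despite Herding along Chains}

We give the two algorithms first, and then the lower bounds. Both algorithms
make only fresh queries, so they do not depend on how agents would have
responded to a chain.

We use two standard tail bounds for a sum $X$ of indicators that are revealed
one at a time. Let $Y$ be the sum of their conditional expectations given the
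past. If $Y\le s/2$ always, then
\begin{equation}\label{eq:chernoff}
\PP(X\ge s)\le 2^{-s}e^{s/2}\le e^{-s/6}.
\end{equation}
If there are $b$ indicators, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\PP(|X-Y|\ge \varepsilon b)\le 2e^{-2\varepsilon^2b}.
\end{equation}

\subsection{Top-$k$ Retrieval with Triadic Agents}

At depth two it is enough to keep the query graph bipartite.

\begin{theorem}\label{thm:triadic}
Assume~\eqref{eq:sst}, with only $\gamma$ known, and let $r\le2$. For large $n$
and every $k$, a planner can use $O_\gamma(n\log n)$ agents in expectation to
output a list of size $O_\gamma(k+\log n)$ that contains $\Top(k)$ with
probability at least $1-1/n$.
\end{theorem}

\noindent\textbf{Algorithm \algtri.}
Let $b=\lceil 320000\,\gamma^{-2}L\rceil$ and
$M_{\min}=\max\{4k,\,22000\,b/\gamma\}$. Color each item red or blue by a fair
coin. Start with the set of \emph{survivors} $S=\N$ and with $M=n$. While
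$M\ge M_{\min}$, run the following stage, and at the end output $S$.
\begin{enumerate}
\item Each survivor draws $b$ opponents uniformly, with replacement, from the
survivors of the other color. Query each drawn pair unless it is already
settled. The \emph{score} of a survivor is the fraction of its own draws whose
verdict favors it.
\item Keep the $\lfloor M/4\rfloor$ highest scorers of each color, and halve
$M$.
\end{enumerate}
If a color has no survivors, stop and output the empty list.

\begin{proof}
Only red--blue pairs are queried, so an unsettled red--blue pair has no chain of
length at most two. All queries are therefore fresh. There are $O(nb)$ of them,
and the output has at most $M_{\min}$ items. It remains to show that, with
probability at least $1-1/n$, every stage preserves the invariant
\[
\Top(0.9M)\subseteq S\subseteq\Top(1.1M).
\]
This suffices, because the last stage leaves $M\ge 2k$.

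By Hoeffding's inequality, the following holds except with probability
$O(n^{-2})$. For every stage parameter $M$ and every interval $I$ of ranks in
$\Top(1.1M)$, each color has $|I|/2\pm M/1000$ items in $I$. Fix such a
coloring, and stop the process if the invariant fails. Each color then has at
least $0.4M$ survivors in the stage with parameter $M$.

\smallskip\noindent\emph{Step 1: scores are accurate.}
Fix a stage parameter $M$ and an item $x$. We count the draws, in this stage and
earlier ones, that pair $x$ with an item of $A=\Top(1.1M)$. Consider a stage
with parameter $M'\ge M$. Each of the $b$ draws of $x$ lands in $A$ with
conditional probability at most $1.1M/(0.4M')$. Each of the at most $1.1Mb$
draws made by items of $A$ lands on $x$ with conditional probability at most
$1/(0.4M')$. Over $M'=M,2M,\dots$, these probabilities sum to at most $11b$.
By~\eqref{eq:chernoff}, the count is below $22b$ except with probability
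$n^{-4}$.

On this event, each draw of $x$ in the present stage repeats a settled pair with
conditional probability at most $55b/M\le\gamma/400$. Let $f(x)$ be the average
of $p^*_{xy}$ over the survivors $y$ of the other color. Each draw favors $x$
with conditional probability within $\gamma/400$ of $f(x)$.
By~\eqref{eq:azuma}, the score of $x$ is within $\gamma/200$ of $f(x)$, except
with probability $2n^{-4}$. We take a union bound over all items and stages.

\smallskip\noindent\emph{Step 2: accurate scores preserve the invariant.}
Let $s\in\{0.45,0.525\}$. Take survivors $x,x'$ of the same color, with $x$ of
rank at most $sM$ and $x'$ of rank greater than $(s+0.025)M$.
By~\eqref{eq:sst}, $p^*_{xy}\ge p^*_{x'y}$ for every opponent $y$. The
difference is at least $2\gamma$ if $x\succ y\succ x'$. At least $0.011M$ of the
at most $1.1M$ opponents lie in this range. So $f(x)-f(x')\ge\gamma/50$, and $x$
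outscores $x'$.

An item of $\Top(0.45M)$ can thus be tied or outscored, within its color, only
by items of $\Top(0.475M)$. There are fewer than $\lfloor M/4\rfloor$ of these,
so it is kept. An item outside $\Top(0.55M)$ is outscored by all items of its
color in $\Top(0.525M)$. There are more than $M/4$ of these, so it is discarded.
This is the invariant for $M/2$. \qed
\end{proof}

\subsection{Top-$k$ Retrieval from Graphs of Large Girth}

Fix $r\ge3$ and let $\ell=\lceil r/2\rceil$. Let $g_\ell(d)$ be the least number
of vertices in a graph with minimum degree at least $d$ and girth greater than
$2\ell$. The Moore bound and a theorem of Erd\H{o}s and Sachs~\cite{ES} give
\begin{equation}\label{eq:girth}
(d-1)^\ell\le g_\ell(d)=O(d^{2\ell-1}).
\end{equation}
The girth conjecture of Erd\H{o}s~\cite{Erd} predicts that $\ell$ is the true
exponent. For $\ell=2,3,5$ it is known that $g_\ell(d)=O(d^\ell)$, from the
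incidence graphs of projective planes and of generalized quadrangles and
hexagons~\cite{Ben}.

\begin{theorem}\label{thm:lift}
Fix $r\ge3$ and a constant accuracy $p$. For large $n$ there is
\[
m=O\big(g_\ell(\lceil L\ln^2L\rceil)\,\ln^2L\big)
\]
for which a planner can use $O(n\log n)$ agents in expectation to output a list
of at most $m$ items that contains $\Top(m/3)$ with probability at least
$1-1/n$. For $\ell\in\{2,3,5\}$ this gives $m=O(L^\ell\ln^{2\ell+2}L)$.
\end{theorem}

\paragraph{\textbf{A road-map to the proof.}}
We hash the items into bins, one for each vertex of a graph $\Gamma$ of large
girth. Comparisons follow random matchings between adjacent bins. Each stage
uses $\Theta(L)$ outgoing edges per bin and halves the range of surviving ranks.
If no edge of $\Gamma$ were used twice, the query graph would inherit the girth
of $\Gamma$. However, there are $\Theta(L)$ stages, so $\Gamma$ would need
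degree $L^2$ and the list would have size at least $L^{2\ell}$.

We therefore reuse one set of edges in all but the last $O(\ln L)$ stages. While
bins are large, few proposed comparisons would close a short cycle, and we skip
them. Before bins become small, we clean up at $\ell-1$ checkpoints, moving
$O(L)$ items directly to the output each time. After the last checkpoint no
comparison has to be skipped.

\medskip\noindent\textbf{Parameters.}
Put
\[
\theta=p_*-q_*,\qquad b=\lceil7200\,\theta^{-2}L\rceil,\qquad
d=\lceil L\ln^2L\rceil,\qquad V=g_\ell(d).
\]
For large $n$ we have $b\le d\le V\le L^{2\ell}$. Take a graph that attains
$g_\ell(d)$ and keep the edges of a maximum cut. Orient them so that the in- and
out-degree of each vertex differ by at most one. The result is an oriented
bipartite graph $\Gamma$ on $V$ vertices, with girth greater than $2\ell$ and
out-degrees at least $\lfloor d/4\rfloor$. Walks and cycles in $\Gamma$ ignore
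the orientation. Next put
\[
\mu_j=2^{j+1}\lceil\ln^2L\rceil,\qquad M_j=\mu_jV,\qquad W=(2LV)^{r+2}.
\]
Let $J\le2L$ be the least index with $M_J\ge n$. For $0\le i\le\ell-1$, let
$t_i$ be the least $j$ with $\mu_j\ge W^{2\cdot5^{\ell-1-i}}$. For large $n$,
\[
J>t_0>t_1>\dots>t_{\ell-1}\ge1\qquad\text{and}\qquad t_0=O(\ln L).
\]
Since $b(t_0+1)=o(d)$, each vertex $v$ has $t_0+1$ disjoint sets of $b$ outgoing
arcs. The first $t_0$ sets are called $E_1(v),\dots,E_{t_0}(v)$. The last one
serves as $E_j(v)$ for every $j>t_0$.

\medskip\noindent\textbf{Algorithm \alglift.}
Place each item in the bin of an independent, uniformly random vertex of
$\Gamma$. Start with survivors $S=\N$ and an empty \emph{reserve} $Z$. Run
stages $j=J,J-1,\dots,1$, in this order. Let $G_i$ denote the query graph at the
start of stage $t_i$. Stage $j$ has four steps.
\begin{enumerate}
\item[(a)] If $j=t_i$ with $i\ge1$, take a maximal family of disjoint pairs of
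survivors at distance at most $r$ in $G_{i-1}$. Move their members from $S$ to
$Z$.
\item[(b)] If a bin has more than $2\mu_j$ survivors, move all of them from $S$
to $Z$.
\item[(c)] Process the arcs $v\to u$ of all the sets $E_j(v)$, one at a time.
Put the survivors of bin $u$ in distinct slots of an array of $4\mu_j$ slots.
Each survivor $x$ of bin $v$ in turn draws a uniformly random slot that has not
yet been drawn for this arc.
\begin{itemize}
\item If the slot holds an item $y$ at distance more than $r$ from $x$ in the
current graph $G$, query $\{x,y\}$. Charge $x$ a loss if the verdict favors $y$.
\item Otherwise make no query, and charge $x$ a loss with probability $q_*$. If
the slot was not empty, call the draw \emph{blocked}.
\end{itemize}
\item[(d)] Discard each survivor that was charged more than
$b(q_*+3\theta/32)$ losses in this stage.
\end{enumerate}
Output $S\cup Z$, truncated to $m=3M_0/2$ items if it is larger.

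\medskip
Every query is fresh by construction. We record three further properties.
\begin{itemize}
\item The queries made over one arc in one stage form a matching. So $G$ has
maximum degree at most $JV\le2LV$.
\item Each item makes at most $bJ\le2LV$ draws. So a ball of radius $r$ in $G$
has at most $W$ items, and these make at most $W$ draws in total.
\item By step (b), each draw in stage $j$ is uniform over at least $2\mu_j$
slots.
\end{itemize}

\begin{lemma}\label{lem:blocked}
Given the past, each draw is blocked with probability at most $1/W$.
\end{lemma}

\begin{proof}
In a stage $j>t_{\ell-1}$ the probability is at most $W/(2\mu_j)\le1/W$. We show
that no draw is blocked in a stage $j\le t_{\ell-1}$. A path in $G$ projects to
a walk in $\Gamma$, and the edges of a walk of length at most $2\ell$ in
$\Gamma$ form a tree.

Let $S_i$ be the set of survivors after step (a) of stage $t_i$. We claim that,
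for $0\le i\le\ell-1$,
\begin{quote}
$(\ast_i)$\quad $G$ never contains a path of length at most $2i$ between two
distinct items of $S_i$ in the same bin.
\end{quote}
This is trivial for $i=0$. Assume $(\ast_{i-1})$, and let a path $Q$ violate
$(\ast_i)$. Since $2i\le r$ and the family in step (a) is maximal, $Q$ is not
contained in $G_{i-1}$. So some edge of $Q$ was queried in a stage
$j\le t_{i-1}$, over an arc $e$, say. As $j\le t_0$, the arc $e$ is used in no
other stage. Hence all queries over $e$ form a matching, and their endpoints lie
in $S_{i-1}$.

The projection of $Q$ is a closed walk in a tree. It therefore crosses $e$ at
least twice, in alternating directions. Consider the part of $Q$ strictly
between two successive crossings. It has length at most $2i-2$, and its ends are
items of $S_{i-1}$ in the same bin. The ends are distinct, because the queries
over $e$ form a matching. This contradicts $(\ast_{i-1})$ and proves the claim.

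Now suppose that $x$ draws $y$ over the arc $v\to u$ in a stage
$j\le t_{\ell-1}$, and that $G$ has a path of length at most $r\le 2\ell$ from
$x$ to $y$. Since $\Gamma$ is bipartite, the length is odd, and so at most
$2\ell-1$. The projected walk must use the edge $vu$, or $\Gamma$ would have a
cycle of length at most $2\ell$. The walk lies in a tree, so its first crossing
of this edge goes from $v$ to $u$. The corresponding edge of the path starts at
an item $x'$ in bin $v$ that has already drawn over this arc in this stage. Thus
$x'\ne x$, both lie in $S_{\ell-1}$, and a path of length at most $2\ell-2$
joins them. This contradicts $(\ast_{\ell-1})$. \qed
\end{proof}

The next lemma, proved in the appendix, keeps the reserve small.

\begin{lemma}\label{lem:reserve}
With probability $1-O(Ln^{-4})$, both of the following hold.
\begin{enumerate}
\item[(i)] For $1\le i\le\ell-1$, there is a set of at most $2L$ items that
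meets every pair of items of $\Top(M_{t_i})$ at distance at most $r$ in
$G_{i-1}$.
\item[(ii)] For $1\le j\le J$, fewer than $48L$ items of $\Top(M_j)$ lie in bins
that contain more than $2\mu_j$ items of $\Top(M_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lift}]
Stage $j$ makes at most $2M_jb$ queries. The total is at most $8nb$, which gives
the bound on the number of agents. For correctness we use events (i) and (ii) of
Lemma~\ref{lem:reserve}, and two more.
\begin{enumerate}
\item[(iii)] For all $j$ and $v$, the $b$ bins at the heads of $E_j(v)$ together
contain at most $1.1\,b\mu_j/4$ items of $\Top(M_j/4)$ and at least
$0.9\,b\mu_j/2$ items of $\Top(M_j/2)$.
\item[(iv)] In every stage, the number of losses charged to each survivor $x$ is
within $\theta b/60$ of $\sum_e\pi_e(x)$. Here $e$ ranges over the $b$ arcs on
which $x$ draws, and $\pi_e(x)$ is the probability that $x$ is charged on $e$,
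given the history before $e$ is processed.
\end{enumerate}
Since $M_J/2<n$, the counts in (iii) are binomial with means $b\mu_j/4$ and
$b\mu_j/2$. These means are $\omega(L)$, so (iii) fails with probability
$n^{-\omega(1)}$. By~\eqref{eq:azuma}, (iv) fails with probability at most
$nJ\cdot2n^{-4}$. So for large $n$, all four events hold with probability at
least $1-1/n$. We assume them from now on.

We prove by induction that, at the start of stage $j$,
\begin{equation}\label{eq:inv}
S\subseteq\Top(M_j)\qquad\text{and}\qquad\Top(M_j/2)\subseteq S\cup Z.
\end{equation}
Here $j=0$ stands for the end of the algorithm. The case $j=J$ is clear.
Suppose that~\eqref{eq:inv} holds at the start of each of the stages
$J,\dots,j$.

\smallskip\noindent\emph{Step 1: the reserve is small.}
By (i), each execution of step (a) so far, including in stage $j$, has moved at
most $4L$ items. By (ii), each execution of step (b) has moved fewer than $48L$
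items. It has therefore moved none in any stage $j'$ with $\mu_{j'}\ge24L$,
which leaves $O(\ln L)$ stages. Hence
\[
|Z|=O(L\ln L)=o(b\mu_0).
\]

\smallskip\noindent\emph{Step 2: the stage discards the right items.}
Let $x$ be a survivor in step (c), lying in bin $v$. For an arc $e=(v\to u)$ in
$E_j(v)$, let $a_e$ be the number of survivors in bin $u$ that are better than
$x$. Given the history before $e$, the slot drawn by $x$ is uniform among all
$4\mu_j$ slots. The item $x$ is charged with probability $q_*+\theta$ if it
draws a better item and is not blocked. In every other case it is charged with
probability $q_*$. By Lemma~\ref{lem:blocked},
\[
q_*+\theta\Big(\frac{a_e}{4\mu_j}-\frac1W\Big)\ \le\ \pi_e(x)\ \le\
q_*+\theta\,\frac{a_e}{4\mu_j}.
\]

If $x\in\Top(M_j/4)$, then (iii) gives $\sum_ea_e\le1.1\,b\mu_j/4$. By (iv), its
fraction of losses is at most
\[
q_*+\theta\Big(\frac{1.1}{16}+\frac1{60}\Big)<q_*+\frac{3\theta}{32},
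\]
so $x$ is kept. If $x\notin\Top(M_j/2)$, then (iii) and~\eqref{eq:inv} give
$\sum_ea_e\ge0.9\,b\mu_j/2-|Z|$. Its fraction of losses is at least
\[
q_*+\theta\Big(\frac{0.9}{8}-\frac1{60}-o(1)\Big)>q_*+\frac{3\theta}{32},
\]
so $x$ is discarded. This proves~\eqref{eq:inv} for $j-1$.

At the end, $|S|\le M_0$ and $|Z|\le M_0/2$. So nothing is truncated, and the
output contains $\Top(M_0/2)=\Top(m/3)$. \qed
\end{proof}

\subsection{Lower Bounds and the Impossibility of Logarithmic Lists beyond
Depth Two}

A planner does not have to keep its query graph free of short cycles. Only
\emph{directed} chains stop a query from being fresh, and the planner sees each
verdict before choosing the next pair. Indeed, there are runs in which all pairs
are queried freshly. We show that, in expectation, this freedom gains little.
Put
\[
h=-p_*\ln p_*-q_*\ln q_*,\qquad D=(p_*-q_*)\ln\frac{p_*}{q_*},\qquad
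\rho=\frac hD.
\]
Let $F_r(M)$ be the number of graphs on $M$ labeled vertices with no cycle of
length at most $r+1$. In particular, $F_\infty(M)$ counts forests.

\begin{theorem}\label{thm:lower}
Assume constant accuracy $p$ and depth $r\in\{1,2,\dots,\infty\}$. Suppose that,
for every hidden order, a planner outputs a list of expected size at most $m$
that omits the best item with probability at most $\delta\in(0,1)$. Then, for
every integer $1\le M\le n$,
\begin{equation}\label{eq:main}
(M-m)\ln\frac1\delta\ \le\ \frac{\ln F_r(M)}{\rho}+M\ln2 .
\end{equation}
\end{theorem}

Fix an order $\sigma$ and let $B$ be its best $M$ items. For $x\in B$, let
$\sigma^x$ be the order obtained from $\sigma$ by moving $x$ to the top.

Sample in advance, for every pair, the cascade that would occur if that pair
were queried freshly. Let $\omega$ consist of the planner's coins, all
discordant couples, and the sampled verdicts of all pairs not contained in $B$.
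Then $\omega$ has the same law under $\sigma$ and under every $\sigma^x$. It is
also independent of the sampled verdicts inside $B$.

Once $\omega$ is fixed, the run is a binary decision tree $T_\omega$. Its
internal nodes are the fresh queries inside $B$, and each leaf determines the
output. No pair occurs twice on a branch. Every assignment of verdicts inside
$B$ has positive probability, so for almost every $\omega$ the planner stops on
all branches.

\begin{lemma}\label{lem:leaves}
The tree $T_\omega$ has at most $F_r(M)$ leaves.
\end{lemma}

\begin{proof}
Each branch orients the pairs that it reads. Say that a tree \emph{shatters} a
set $H$ of pairs if every orientation of $H$ is contained in the orientation
given by some branch.

We first show that a tree shatters at least as many sets as it has leaves. A
single leaf shatters the empty set. Otherwise, let the root read the pair $e$,
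and let $\mathcal F_0,\mathcal F_1$ be the families shattered by the two
subtrees. No set in either family contains $e$. The whole tree shatters each set
in $\mathcal F_0\cup\mathcal F_1$. It also shatters $H\cup\{e\}$ for each
$H\in\mathcal F_0\cap\mathcal F_1$. This gives $|\mathcal F_0|+|\mathcal F_1|$
distinct sets, and the claim follows by induction.

Now suppose that a set shattered by $T_\omega$ contains a cycle of length at
most $r+1$. Some branch reads all pairs of this cycle and orients them
cyclically. When the last of these pairs was queried, the others formed a chain
of length at most $r$ between its ends. So that query was not fresh, a
contradiction. Hence $T_\omega$ shatters at most $F_r(M)$ sets. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
For $x\in B$, let $N_x$ be the number of fresh queries between $x$ and the items
above it in $\sigma$. Then $N=\sum_{x\in B}N_x$ counts the fresh queries inside
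$B$.

Under $\sigma$, each node of $T_\omega$ branches with probabilities $p_*$ and
$q_*$. By the chain rule, the leaf reached has entropy
$h\,\EE_\sigma[N\mid\omega]$. This is at most the logarithm of the number of
leaves. By Lemma~\ref{lem:leaves},
\begin{equation}\label{eq:budget}
h\,\EE_\sigma N\le\ln F_r(M).
\end{equation}

The orders $\sigma$ and $\sigma^x$ disagree exactly on the pairs counted by
$N_x$. By the chain rule for relative entropy, the Kullback--Leibler divergence
between the laws of $(\omega,\text{leaf})$ under $\sigma$ and under $\sigma^x$
is $D\,\EE_\sigma N_x$. Let $\alpha_x$ and $\beta_x$ be the probabilities that
$x$ is omitted under $\sigma$ and $\sigma^x$, respectively. Then
$\beta_x\le\delta$, and the data-processing inequality gives
\[
D\,\EE_\sigma N_x\ \ge\
\alpha_x\ln\frac{\alpha_x}{\beta_x}+(1-\alpha_x)\ln\frac{1-\alpha_x}{1-\beta_x}
\ \ge\ \alpha_x\ln\frac1\delta-\ln2 .
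\]
The bound on the expected list size implies $\sum_{x\in B}\alpha_x\ge M-m$.
Summing over $x\in B$ and using~\eqref{eq:budget} proves~\eqref{eq:main}. \qed
\end{proof}

\begin{corollary}\label{cor:finite}
Let $r$ be finite and $\ell=\lceil r/2\rceil$. There is $c_\ell>0$ such that, in
the setting of Theorem~\ref{thm:lower} with $m$ an integer and $\delta\le1/16$,
\[
m\ \ge\ \min\Big\{\frac n2,\ c_\ell\Big(\rho\ln\frac1\delta\Big)^{\ell}\Big\}.
\]
In particular, $m_r(n)=\Omega(\log^\ell n)$.
\end{corollary}

\begin{proof}
For each $\ell\ge2$, there are $2^{O(M^{1+1/\ell})}$ graphs on $M$ labeled
vertices with no cycle of length $2\ell$~\cite[Theorem~1.1]{MS}. Since
$2\ell\le r+1$, we get $\ln F_r(M)\le C_\ell M^{1+1/\ell}$. The same bound is
trivial for $\ell=1$. If $m\le n/2$, take $M=2m$ in~\eqref{eq:main} and divide
by $m$:
\[
\tfrac12\ln\frac1\delta\ \le\ \ln\frac1{4\delta}\ \le\
\frac{2C_\ell}{\rho}\,(2m)^{1/\ell}.
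\]
Rearranging gives the claim. \qed
\end{proof}

Theorem~\ref{thm:lift} turns a small graph of large girth into a planner with a
short list. The next corollary gives the converse.

\begin{corollary}\label{cor:girth}
Fix $p$ and a finite $r\ge3$, and let $\ell=\lceil r/2\rceil$. There are
$c,C>0$ such that, for large $n$,
\[
\tfrac12\,g_\ell\big(\lfloor cL/\ln L\rfloor\big)\ \le\ m_r(n)\ \le\
C\,g_\ell\big(\lceil L\ln^2L\rceil\big)\ln^2L .
\]
Consequently, $m_r(n)=(\log n)^{\ell+o(1)}$ if and only if
$g_\ell(d)=d^{\ell+o(1)}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:lift}. For the lower bound, put
$c=\rho/(8\ell)$, $d=\lfloor cL/\ln L\rfloor$ and $M=2m_r(n)$. Suppose that
$M<g_\ell(d)$. By~\eqref{eq:girth}, $M\le L^{2\ell}\le n$ for large $n$.

A graph counted by $F_r(M)$ has girth greater than $2\ell$, so it has no
subgraph of minimum degree at least $d$. We can therefore delete its vertices
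one by one, each with fewer than $d$ remaining neighbors. Listing these
neighbors for each vertex describes the graph, so $F_r(M)\le M^{dM}$.
Now~\eqref{eq:main} gives
\[
L-\ln4\ \le\ \frac{2d\ln M}{\rho}\ \le\ \frac{4\ell cL}{\rho}\ =\ \frac L2,
\]
which is false for large $n$. The equivalence follows from the two bounds
and~\eqref{eq:girth}, since $\lfloor cL/\ln L\rfloor$ takes every large integer
value as $n$ grows. \qed
\end{proof}

\begin{corollary}\label{cor:infinite}
For every fixed $p$, $m_\infty(n)=\Omega\big(n^{\min\{1,\rho\}}/\log n\big)$. If
$\rho>1$, and in particular if $p\le0.63$, then
$m_\infty(n)\ge(1-1/\rho-o(1))\,n$.
\end{corollary}

\begin{proof}
A forest is described by giving each vertex its parent, or itself if it is a
root. So $F_\infty(M)\le M^M$. Let $m=m_\infty(n)$ and $K=\lceil L\rceil$. If
$Km>n$, the first bound holds. Otherwise take $M=Km$ in~\eqref{eq:main} and
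divide by $M$. This gives $\ln(Km)\ge\rho(L-1-\ln2)$, and the first bound holds
again. Taking $M=n$ gives the second bound.

At $p=0.63$ we have $h>0.56$ and $D<0.52$. Since $h$ decreases and $D$ increases
with $p$, we get $\rho>1$ for all $p\in(1/2,0.63]$. \qed
\end{proof}

\begin{remark}
We have required the planner to finish each cascade. If it could abandon
cascades, and only finished ones entered chains, it could ask one agent per pair
and never create a chain.

The requirement can be dropped if unfinished cascades also enter chains. On each
pair, count only the reports that were based on private signals, and call the
pair a \emph{link} while one direction leads. Let each agent follow a chain of
at most $r$ links through other pairs if there is one, and otherwise continue
the cascade. Given $\omega$, the only unknown on a pair inside $B$ is the value
of its first concordant couple. This value is revealed only when no such chain
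is present, and it makes the pair a link in that direction permanently. The
proof of Theorem~\ref{thm:lower} uses nothing else. In this variant, the lower
bounds therefore hold for any schedule of single agents, including the uniformly
random schedule of~\cite{HG}.
\end{remark}

\section{Conclusion and Future Work}

For agents who follow a single chain of verdicts, the logarithmic list of
Haddadan and Gao remains achievable up to depth two and no further. At larger
fixed depths, the optimal list size is governed by the smallest graphs of large
girth and degree about $\log n$. Its exponent is $2$ at depths three and four,
$3$ at depths five and six, and $5$ at depths nine and ten.

Three questions remain. First, can the powers of $\log\log n$ in
Theorem~\ref{thm:lift} be removed? Second, our polynomial bound at unbounded
depth is for failure probability $1/n$. Is a polynomial list also needed for
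constant failure probability? Third, our lower bounds do not cover agents who
weigh conflicting chains against one another, and who may then fall back on
their signals. It would be interesting to know the optimal list size for such
agents.

\section{Appendix}

\begin{proof}[of Lemma~\ref{lem:chain}]
Let $\lambda=p/q$, so that $p_*/q_*=\lambda^2$. Give an ordered pair $(x,y)$ the
weight $\lambda$ if $x\succ y$, and $1/\lambda$ otherwise. The likelihood of the
observed chain is proportional to the product of the weights of the pairs
$(x_{i-1},x_i)$. Let $w_j$ be the expectation of such a product along a sequence
of $j$ items, under a uniformly random order.

We first show that $w_j$ is strictly increasing. Put $s=\lambda+1/\lambda>2$.
Then $w_1=1<s/2=w_2$. Conditioning on the position of the best item gives
\[
(j+1)w_{j+1}=s\,w_j+\sum_{i=1}^{j-1}w_iw_{j-i}.
\]
For $j\ge2$, subtracting the same identity for $j-1$ gives
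\[
(j+1)(w_{j+1}-w_j)=(s-1)(w_j-w_{j-1})+\sum_{i=1}^{j-2}w_i\,(w_{j-i}-w_{j-1-i}),
\]
which is positive by induction.

Write $w_{k+1}=A_++A_-$, where $A_+$ is the contribution of the orders with
$x_0\succ x_k$. The odds in the lemma are $A_+/A_-$. Close the chain into a
cycle by including the weight of $(x_k,x_0)$. The expected product becomes
$A_+/\lambda+\lambda A_-$. On the cycle, the two weights at the best item
cancel, and what remains is a sequence of $k$ items. Hence
\[
A_+/\lambda+\lambda A_-=w_k<w_{k+1}=A_++A_-.
\]
This rearranges to $A_+>\lambda A_-$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:reserve}]
(i) Fix $i$, and put $A=\Top(M_{t_i})$ and $a=2\cdot5^{\ell-1-i}\ge2$. By the
minimality of $t_i$, we have $|A|\le2VW^a\le W^{a+1}$. The graph $G_{i-1}$ is
built in stages $j$ with $\mu_j\ge W^{5a}$. During these stages, call an item
\emph{near} if it is within distance $r$ of $A$ in the current query graph. Call
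a draw a \emph{collision} if a near item draws a near item.

A near item stays near. So there are never more than $|A|W$ near items, and at
most $|A|W$ draws are made by near items. Each such draw is a collision with
conditional probability at most $|A|W/W^{5a}$. By a union bound over sets of
$\lceil L\rceil$ of these draws, the probability of at least $L$ collisions is
at most
\[
\big(|A|^2W^{2-5a}\big)^{\lceil L\rceil}\le W^{(4-3a)L}\le W^{-2L}\le n^{-4}.
\]

We now mark at most two items of $A$ per collision, so that the unmarked items
of $A$ always stay at pairwise distance more than $r$. Consider a collision in
which $x$ draws $y$, before any edge is added. At most one unmarked item of $A$
is within distance $r/2$ of $x$, and at most one is within distance $r/2$ of
$y$. Mark these items.

Suppose that a new edge $xy$ created a path of length at most $r$ between two
unmarked items of $A$. Then $x$ and $y$ were both near, so the draw was a
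collision. Also, one end of the path was within distance $r/2$ of $x$ or $y$.
That end has just been marked, a contradiction. So if there are fewer than $L$
collisions, the marked items form the required set.

(ii) Fix $j$, and let $X$ be the number of items in question. If $X=s>0$, then
some set of at most $s/(2\mu_j)$ bins contains $s$ items of $\Top(M_j)$. A fixed
set of that size contains at most $s/2$ such items in expectation.
By~\eqref{eq:chernoff}, it contains $s$ of them with probability at most
$e^{-s/6}$.

Since $\ln(V+1)=O(\ln L)$ and $\mu_j\ge\ln^2L$, the number of these sets is at
most $(V+1)^{s/(2\mu_j)}\le e^{s/12}$ for large $n$. Therefore
\[
\PP(X\ge48L)\le\sum_{s\ge48L}e^{-s/12}\le13\,n^{-4}.
\]
A union bound over $i$ and $j$ completes the proof. \qed
\end{proof}

\end{document}
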